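\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\IP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\vo}{\mathbf{1}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PP}{\ensuremath{\mathsf{P}}}

\begin{document}
\title{Approximability of Integer Programs with Bounded Row Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covering integer programs $\{\min cx: Ax\ge\vo,\ x\in\Z_+^n\}$ in which every row of $A$ sums to at most a fixed rational $\lambda$. (Here $A,c$ are nonnegative and the variables have no upper bounds.) The best approximation ratio known was $1+\lambda$. For $\lambda\ge2$ we give a deterministic algorithm with ratio $\lambda/(1-e^{-\lambda})$, and we prove that every smaller constant ratio is \NP-hard. The same algorithm is optimal for every $\lambda>0$ unless $\PP=\NP$: the threshold always equals the integrality gap of the naive LP. We compute it for all $\lambda\ge1$, and on a sequence of intervals below $1$, on each of which it is constant.

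For such programs with at most $k$ nonzeroes per row, each at most $1/W$ for an integer $W$, we improve the known ratio $1+k/W$ to $k/W$ when $W\le(1-o(1))k/\ln k$. The naive LP cannot give this ratio once $W>(k-1)/\ln k$. The same rounding shows that, with or without upper bounds, the knapsack-cover LP has integrality gap exactly $k$ on programs with $k\ge2$ nonzeroes per row. This answers a question of Pritchard and Chakrabarty. Finally, for packing programs without upper bounds and with row sums at most $\lambda\le1$, the threshold is $1+1/\lfloor1/\lambda\rfloor$.
\end{abstract}

\section{Introduction}
How well can an integer program be approximated if all we know about its constraints is a bound on the sum of their coefficients? For set cover this sum is the frequency of an element, and the maximum frequency is the classical approximation ratio. For general covering programs, Pritchard and Chakrabarty~\cite{PC} showed that the maximum \emph{number} of nonzeroes in a row is an achievable ratio. Along the way they observed that row sums at most $\lambda$ permit the ratio $1+\lambda$. We ask how much of the additive $1$ is necessary. The answer is a positive amount which is exponentially small in $\lambda$.

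A \emph{covering integer program} (CIP) has the form $\{\min c\cdot x: Ax\ge\vo,\ x\in\Z_+^n\}$, and a \emph{packing integer program} (PIP) has the form $\{\max c\cdot x: Ax\le\vo,\ x\in\Z_+^n\}$. Here $A$ and $c$ are nonnegative and rational, and rows are scaled so that the right-hand side is the all-ones vector $\vo$. We assume that a finite optimum exists. \emph{Unless we say otherwise, there are no multiplicity constraints $x\le d$.} A program is \emph{$\lambda$-bounded} if every row of $A$ sums to at most $\lambda$; throughout, $\lambda$ is a fixed positive rational. It is \emph{$k$-row-sparse} ($k$-RS) if every row has at most $k$ nonzeroes, and it has \emph{width at least $W$} if every entry is at most $1/W$.

The \emph{naive LP} drops the integrality requirement. We write $\OPT(\IP)$ and $\LP(\IP)$ for the optima of a program $\IP$ and of its naive LP. Let $\rho(\lambda)$ be the integrality gap of $\lambda$-bounded CIPs, that is, the least $r$ such that all of them satisfy $\OPT\le r\cdot\LP$. Clearly $\rho$ is nondecreasing.

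\subsection{Covering IPs with Bounded Row Sums}
If $x$ is feasible for the naive LP of a $\lambda$-bounded CIP, then so is $\lfloor(1+\lambda)x\rfloor$~\cite{PC}. Chekuri and Quanrud~\cite{CQ}, who treat $\lambda$ as the $\ell_1$ measure of row sparsity, record the resulting ratio $1+\lambda$, and we know of no improvement to it. For integral $\lambda\ge2$, lower bounds are inherited from vertex cover in $\lambda$-uniform hypergraphs. There, ratio $\lambda-1-\epsilon$ is \NP-hard for $\lambda\ge3$~\cite{DGKR}, and ratio $\lambda-\epsilon$ is \NP-hard under the unique games conjecture~\cite{KR}. Karthik and Minzer~\cite{KM} recently removed the conjecture for $\lambda\ge4$, and a proof of the conjecture itself has been announced~\cite{OAI}. These results leave the threshold anywhere between $\lambda$ and $\lambda+1$.

Our first result, proved in Sections~\ref{sec:alg} and~\ref{sec:hard}, identifies the threshold for every $\lambda$. It does not use unique games.

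\begin{theorem}\label{thm:main}
There is a deterministic polynomial time $\rho(\lambda)$-approximation algorithm for $\lambda$-bounded CIPs. For every $\epsilon>0$ it is \NP-hard to approximate them within $\rho(\lambda)-\epsilon$, even if all nonzeroes of $A$ equal $1/W$ for an integer $W=W(\lambda,\epsilon)$.
\end{theorem}

The hard instances are thus set multicover problems in which sets may be bought repeatedly, and each element has demand $W$ and lies in at most $\lambda W$ sets. Our second result evaluates the threshold. Define
\[
h(\lambda)=\frac{\lambda}{1-e^{-\lambda}},\qquad\text{and for $\lambda>1$,}\qquad
t_j=\frac{j-1}{j\lambda-1},\qquad r_N(\lambda)=\frac{N+1}{1+\sum_{j=2}^Nt_j}.
\]
For example, $r_1=2$ and $r_2=3-\frac{3}{2\lambda}$.

\begin{theorem}\label{thm:value}
For all $\lambda$ we have $\max\{h(\lambda),\,1+1/\lceil1/\lambda\rceil\}\le\rho(\lambda)\le1+\lambda$. Moreover:
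\begin{enumerate}
\item[(a)] if $\lambda\ge2$, then $\rho(\lambda)=\lambda/(1-e^{-\lambda})$;
\item[(b)] if $1<\lambda\le2$, then $\rho(\lambda)=\max\{h,r_1,r_2,r_3,r_4\}$;
\item[(c)] if $\frac1q\le\lambda\le\frac{q+2}{q(q+1)}$ for a positive integer $q$, then $\rho(\lambda)=1+\frac1q$.
\end{enumerate}
\end{theorem}

For instance, $\rho(2)\approx2.313$, $\rho(3)\approx3.157$ and $\rho(5)\approx5.034$, while $\rho=2$ throughout $[1,\frac32]$. For the values $\lambda<1$ not covered by (c) we have no closed form, but the general bounds are within $\lambda^2$ of each other.

Our approach is to dilate the LP solution about the point $(1/\lambda)\vo$ and then round up. We show that no other way of rounding each coordinate according to its value does better, so the only remaining choice is the dilation factor. For hardness, we take a product of a gap instance with a hypergraph.

\subsection{Row-Sparse Covering IPs of Given Width}
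A $k$-RS CIP admits a $k$-approximation, even with multiplicity constraints~\cite{PC,KY}. Without them, width at least $W$ gives ratio $1+k/W$~\cite{PC}, which Theorem~\ref{thm:main} replaces by $\rho(k/W)$. In Section~\ref{sec:sparse} we show that the additive term vanishes altogether up to a critical width of about $k/\ln k$.

\begin{theorem}\label{thm:sparse}
Fix integers $k\ge2$ and $W\ge1$, let $L_k=\frac{k\ln k}{k-1}$, and consider $k$-RS CIPs of width at least $W$.
\begin{enumerate}
\item[(a)] If $W=1$ or $k/W\ge L_k+1$, then the naive LP has integrality gap exactly $k/W$, and there is a polynomial time $k/W$-approximation algorithm. Under the unique games conjecture, every smaller constant ratio is \NP-hard.
\item[(b)] If $k/W<L_k$, then the naive LP has integrality gap strictly greater than $k/W$.
\end{enumerate}
\end{theorem}

With multiplicity constraints, the standard relaxation is the knapsack-cover LP of Carr et al.~\cite{CFLP}, who used it to get ratio $k$ when $d=\vo$. For general $d$, Pritchard and Chakrabarty bounded its gap by $k+1$, and by $k$ after the rows are replaced by suitable equivalent ones. They asked whether the gap can exceed $k$ without this replacement~\cite[\S2.2]{PC}. It cannot.

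\begin{theorem}\label{thm:kc}
For $k\ge2$, the knapsack-cover LP has integrality gap exactly $k$ on $k$-RS CIPs with multiplicity constraints.
\end{theorem}

\subsection{Packing IPs with Bounded Row Sums}
Row sparsity does not give a constant ratio for packing, since $2$-RS PIPs include independent set. Small row sums do. This case is much simpler than covering, and we settle it in Section~\ref{sec:pack}.

\begin{theorem}\label{thm:pack}
For $\lambda\le1$ there is a polynomial time $(1+1/\lfloor1/\lambda\rfloor)$-approximation algorithm for $\lambda$-bounded PIPs, and every smaller constant ratio is \NP-hard. For $\lambda>1$ every constant ratio is \NP-hard.
\end{theorem}

\subsection{Other Work}
Nearly tight ratios for CIPs in terms of \emph{column} sums are due to Chen, Harris and Srinivasan~\cite{CHS} and to Chekuri and Quanrud~\cite{CQ}. For set multicover with 0-1 variables, frequency $k$ and demand $W$, the known ratios behave like $k-W+1$ rather than $k/W$; see~\cite{HH,PSW}.

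Kumar, Manokaran, Tulsiani and Vishnoi~\cite{KMTV} showed that, for monotone constraints of bounded arity over a bounded domain, unique games hardness matches the gap of a stronger LP built from the integer solutions of each constraint. Elbassioni, Gajjala and Ray~\cite{EGR} recently used this framework for geometric stabbing. Our Proposition~\ref{prop:best} borrows an idea from~\cite{KMTV}: the search for the best rounding is itself an instance of the problem. Their theorem does not evaluate the gap, which is most of our work.

Choosing a rounding threshold uniformly from an interval is a known device. Goemans used it to get ratio $1/(1-e^{-1/2})$ for prize-collecting Steiner tree (see~\cite[\S5.7]{WS}), and a similar trade-off underlies the tight gap $e/(e-1)$ of Kovaleva and Spieksma~\cite{KS} for segment stabbing. The function $h$ comes from the same integral. In our setting one must also pay for rounding up at every integer, and this is what produces the different regimes of Theorem~\ref{thm:value}.

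\subsection{Summary}
Table~\ref{tab} compares the covering thresholds with the earlier ratios.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
CIPs without multiplicity constraints & ratio from \cite{PC} & threshold\\
\hline
$\lambda$-bounded, $\lambda\ge2$ & $1+\lambda$ & $\lambda/(1-e^{-\lambda})$\\
$\lambda$-bounded, $1<\lambda\le2$ & $1+\lambda$ & $\max\{h,r_1,r_2,r_3,r_4\}$\\
$\lambda$-bounded, $1/q\le\lambda\le(q+2)/(q^2+q)$ & $1+\lambda$ & $1+1/q$\\
$k$-RS, integer width $2\le W\le k/(L_k+1)$ & $1+k/W$ & $k/W$\\
\hline
\end{tabular}
\caption{Approximation thresholds. Only the hardness in the last row uses unique games.}\label{tab}
\end{table}

\section{$\rho(\lambda)$-Approximation for $\lambda$-Bounded CIPs}\label{sec:alg}
Write $w=1/\lambda$ and $z_+=\max\{z,0\}$. Functions of one variable act on vectors componentwise.

\begin{defn}
For $s\ge1$, the \emph{rounding of slope $s$} is $R_s(x)=\lceil w+s(x-w)\rceil_+$.
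\end{defn}

Two other parametrizations will be convenient: $v=1-1/s\in[0,1)$ and $t=wv\in[0,w)$. In these terms,
\begin{equation}\label{eq:tau}
R_s(x)=\#\{i\in\Z_+:\tau_i<x\},\qquad\text{where}\quad \tau_i=i+(w-i)v=i-(i\lambda-1)t.
\end{equation}
Each \emph{threshold} $\tau_i$ lies between $i$ and $w$, and $\tau_0=t$.

\begin{prop}\label{prop:feas}
If $\alpha,x$ are nonnegative, $\sum_j\alpha_j\le\lambda$ and $\alpha\cdot x\ge1$, then $\alpha\cdot R_s(x)\ge1$ for every $s\ge1$.
\end{prop}
\begin{proof}
We have $\alpha\cdot R_s(x)\ge s\,\alpha\cdot x-(s-1)w\sum_j\alpha_j\ge s-(s-1)=1$.
\end{proof}

The slope $s=1+\lambda$ gives $R_s(x)=\lceil(1+\lambda)x-1\rceil_+\le(1+\lambda)x$. This is essentially the rounding of~\cite{PC}, and it shows $\rho(\lambda)\le1+\lambda$. Our algorithm uses the best slope for the instance at hand.

\begin{prop}\label{prop:find}
Given nonnegative rational $x$ and $c$, a slope $s\ge1$ minimizing $c\cdot R_s(x)$ exists and can be found in polynomial time.
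\end{prop}
\begin{proof}
Take as candidates the number $1$ and the numbers $(w-i)/(w-x_j)$, where $i\in\Z_+$ and $i\le x_j<w$. There are at most $1+n\lceil w\rceil$ of them. Given $s\ge1$, let $s'$ be the largest candidate with $s'\le s$. We show that $R_{s'}(x)\le R_s(x)$.

For coordinates with $x_j\ge w$ this is clear. Suppose $x_j<w$ and let $i=R_s(x_j)$. If $i\ge x_j$, then $R_{s'}(x_j)\le\lceil x_j\rceil\le i$. Otherwise $(w-i)/(w-x_j)$ is a candidate which is at most $s$, hence at most $s'$, and again $R_{s'}(x_j)\le i$.
\end{proof}

\begin{prop}\label{prop:best}
For all nonnegative rational vectors $x$ and $c$, we have $\min_{s\ge1}c\cdot R_s(x)\le\rho(\lambda)\,c\cdot x$.
\end{prop}
\begin{proof}
By appending a coordinate of cost zero, we may assume that some $x_\ell>w$. Consider the CIP with costs $c$, variables $y$, and constraints
\begin{align}
y_\ell&\ge x_\ell&&\text{whenever }x_\ell\ge w,\label{eq:single}\\
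(x_\ell-w)y_j+(w-x_j)y_\ell&\ge w(x_\ell-x_j)&&\text{whenever }x_j<w<x_\ell.\label{eq:chord}
\end{align}
After scaling it is $\lambda$-bounded, and $y=x$ is feasible for its naive LP. So it has an integral solution $y$ with $c\cdot y\le\rho(\lambda)\,c\cdot x$.

Let $s$ be the minimum of $(y_\ell-w)/(x_\ell-w)$ over all $\ell$ with $x_\ell>w$. By \eqref{eq:single}, $s\ge1$, and $y_j\ge w+s(x_j-w)$ whenever $x_j\ge w$. Constraint \eqref{eq:chord} can be rewritten as $(x_\ell-w)(y_j-w)+(w-x_j)(y_\ell-w)\ge0$. Taking the minimizing $\ell$, we get $y_j\ge w+s(x_j-w)$ for $x_j<w$ too. Since $y$ is nonnegative and integral, $y\ge R_s(x)$.
\end{proof}

These three propositions prove the algorithmic half of Theorem~\ref{thm:main}: compute an optimum $x^*$ of the naive LP and return the cheapest $R_s(x^*)$. The rest of this section proves Theorem~\ref{thm:value}.

\subsection{Integrality Gap Lower Bounds}
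\begin{lem}\label{lem:lower}
We have $\rho(\lambda)\ge h(\lambda)$ and $\rho(\lambda)\ge1+1/\lceil w\rceil$. If $\lambda>1$, then also $\rho(\lambda)\ge r_N(\lambda)$ for all $N\ge1$.
\end{lem}
\begin{proof}
Let $G(\xi)=1/(1-\lambda\xi)$. Choose rationals $0=\xi_0<\xi_1<\dots<\xi_M<w$ and a positive integer $X$, and consider the CIP
\begin{equation}\label{eq:gap}
\min\Bigl\{\frac zX+\sum_{i=1}^M\bigl(G(\xi_i)-G(\xi_{i-1})\bigr)y_i\ :\ \frac zX\ge1,\quad \lambda y_i+(1-\lambda\xi_i)\frac zX\ge1\ \ (1\le i\le M)\Bigr\}.
\end{equation}
In an integral solution, let $i$ be the last index with $y_i=0$, or $i=0$ if there is none. Then $z/X\ge G(\xi_i)$, and the later variables cost at least $G(\xi_M)-G(\xi_i)$. So $\OPT\ge G(\xi_M)$.

On the other hand, $y_i=\xi_i$, $z=X$ is a fractional solution. Let the mesh tend to zero and let $\xi_M$ tend to $T=1/h(\lambda)$. Since $\int_0^TG=1$, the cost of this solution tends to $1+\int_0^T\xi G'(\xi)\,d\xi=TG(T)$. So we obtain gaps of at least $h(\lambda)-o(1)$, whatever the value of $X$. The row sums are at most $\lambda+1/X$. Running the construction with a rational $\lambda'<\lambda$ and large $X$ gives $\rho(\lambda)\ge h(\lambda')$, and the first claim follows from the continuity of $h$.

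For the other claims we apply Proposition~\ref{prop:best} with unit costs, and let a rational $\eta>0$ tend to zero. If $q=\lceil w\rceil$, then $\tau_0,\dots,\tau_q\le q$, so $R_s(q+\eta)\ge q+1$ for every $s$. This gives the second claim. For the third, take $x=(1+\eta,t_2,\dots,t_N)$. Always $\tau_0,\tau_1\le1$. For each $2\le j\le N$, either $t<t_j$ and so $R_s(t_j)\ge1$, or $t\ge t_j$ and so $\tau_j\le1$. By \eqref{eq:tau}, the coordinates of $R_s(x)$ sum to at least $N+1$ for every $s$.
\end{proof}

\subsection{Upper Bounds for Row Sums Above One}
We get upper bounds by choosing the slope at random. Write $\Phi(x)=\E[R_s(x)]$. The next lemma reduces the number of values of $x$ that need checking.

\begin{lem}\label{lem:check}
Suppose $w\notin\Z$ and $v$ has a nonincreasing density on $[0,1)$. If $\Phi(x)\le rx$ for all $x\in[0,w]$ and all integers $x>w$, then $\rho(\lambda)\le r$.
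\end{lem}
\begin{proof}
We have $\Phi(x)=\sum_i\Pr[\tau_i<x]$. For $x\ge w$, the terms with $i<w$ equal $1$. A term with $i>w$ is $\Pr[v>\frac{i-x}{i-w}]$, which is convex in $x$ for $x\le i$ and equals $1$ for $x\ge i$. So $\Phi$ is convex on $[w,\lceil w\rceil]$ and on $[m,m+1]$ for each integer $m>w$. It follows that $\Phi(x)\le rx$ for all $x\ge0$. Rounding an LP optimum now gives, by Proposition~\ref{prop:feas}, a feasible solution of expected cost at most $r\cdot\LP$.
\end{proof}

\begin{prop}\label{prop:above}
If $\lambda>1$, then $\rho(\lambda)=\max\{h(\lambda),\sup_Nr_N(\lambda)\}$.
\end{prop}
\begin{proof}
Let $r$ be the right-hand side. By Lemma~\ref{lem:lower}, $r\le\rho(\lambda)$. For the converse, note that $1/r<w<1$, and choose $t$ uniformly from $[0,1/r]$. Then $s=1/(1-\lambda t)$ has density $rw/s^2$ on an interval starting at $1$. Since $r\ge h(\lambda)$,
\[
\E[s]=-rw\ln(1-\lambda/r)\le r.
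\]
We verify the hypothesis of Lemma~\ref{lem:check}. For $x\le w$, the value $R_s(x)$ is $1$ if $t<x$ and $0$ otherwise, so $\Phi(x)\le rx$. For $x=1$, since the $t_j$ increase to $w>1/r$,
\[
\Phi(1)=2+\sum_{j\ge2}\Pr[t>t_j]=2+\sum_{j\ge2}(1-rt_j)_+=\max_{N\ge1}\Bigl(N+1-r\sum_{j=2}^Nt_j\Bigr)\le r,
\]
where the last step uses $r\ge r_N$.

Now let $m\ge2$ be an integer and put $Z=w+s(m-w)$. The density of $Z$ is nonincreasing on $[m,\infty)$, with initial value $rw/(m-w)$. Hence $Z$ is a mixture of uniform distributions on intervals $[m,m+L]$, with $\E[1/L]=rw/(m-w)$. If $L$ has fractional part $f$, the mean of $\lceil z\rceil-z$ over such an interval is $\frac12+\frac{f(1-f)}{2L}\le\frac12+\frac1{8L}$. Therefore
\[
\Phi(m)=\E\lceil Z\rceil\le w+r(m-w)+\frac12+\frac{rw}{8(m-w)}.
\]
This is at most $rm$ provided that
\begin{equation}\label{eq:need}
r\Bigl(1-\frac1{8(2-w)}\Bigr)\ge1+\frac\lambda2.
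\end{equation}
We check \eqref{eq:need} in three ranges.
\begin{itemize}
\item If $\lambda\le\frac32$, the left side is at least $\frac78r_1=\frac74$, which suffices.
\item If $\frac32\le\lambda\le2$, it is at least $\frac{29}{32}r_2=\frac{29}{32}(3-\frac3{2\lambda})$. This is concave in $\lambda$ and exceeds $1+\lambda/2$ at both endpoints.
\item If $\lambda\ge2$, it is at least $\frac{11}{12}(\lambda+\lambda e^{-\lambda})$, so we need $5\lambda+11\lambda e^{-\lambda}\ge12$. This is clear for $\lambda\ge\frac{12}5$, and on $[2,\frac{12}5]$ it follows from $\lambda e^{-\lambda}>\frac15$.\qedhere
\end{itemize}
\end{proof}

It remains to see which term attains the maximum.

\begin{proof}[Proof of Theorem~\ref{thm:value}(a)]
Since $\lambda t_j=1-\frac{\lambda-1}{j\lambda-1}$, the inequality $r_N\le h$ is equivalent to $D_N(\lambda)\le0$, where
\[
D_N(\lambda)=2-\lambda+\sum_{j=2}^N\frac{\lambda-1}{j\lambda-1}-(N+1)e^{-\lambda}.
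\]

First let $\lambda\ge\frac{11}5$, and put $a=1-w$ and $z=N+\frac12-w$. The $j$th summand is $a/(j-w)$, so by convexity the sum is at most $\int_{3/2}^{N+1/2}\frac{a\,du}{u-w}=a\ln\frac{z}{a+1/2}$. Maximizing over $z>0$ shows that $a\ln z-ze^{-\lambda}\le a\ln a+a\lambda-a$. Using $a\lambda=\lambda-1$, we obtain
\[
D_N(\lambda)\le\Bigl[w-\bigl(\tfrac12+w\bigr)e^{-\lambda}\Bigr]-a\ln\Bigl(1+\frac1{2a}\Bigr).
\]
The derivative of the bracket in $\lambda$ is $w^2\bigl(e^{-\lambda}(1+\lambda+\lambda^2/2)-1\bigr)<0$, and its value at $\frac{11}5$ is less than $0.349$. The subtracted term increases with $a$, so it is at least $\frac6{11}\ln\frac{23}{12}>0.354$. Thus $D_N(\lambda)<0$.

Now let $2\le\lambda\le\frac{11}5$. The difference $D_N-D_{N-1}=\frac{\lambda-1}{N\lambda-1}-e^{-\lambda}$ is positive for $N\le4$, because $\frac17>e^{-2}$. It is negative for $N\ge6$, because $\frac6{61}<e^{-11/5}$. So only $N=4$ and $N=5$ matter. Each $D_N$ is concave in $\lambda$, and hence lies below its tangent at $2$. We have
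\begin{align*}
D_4(2)&=\tfrac{71}{105}-5e^{-2}<-0.0004,&D_4'(2)&=-1+\tfrac19+\tfrac2{25}+\tfrac3{49}+5e^{-2}<-0.07,\\
D_5(2)&=D_4(2)+\tfrac19-e^{-2}<-0.024,&D_5'(2)&=D_4'(2)+\tfrac4{81}+e^{-2}<0.12.
\end{align*}
Both tangents are therefore negative on $[2,\frac{11}5]$.
\end{proof}

The hypothesis $\lambda\ge2$ is nearly the weakest possible: $D_4(1.99)>0$, so $\rho(1.99)>h(1.99)$.

\begin{proof}[Proof of Theorem~\ref{thm:value}(b)]
The fraction $r_N$ is a mediant of $r_{N-1}$ and $1/t_N$, so it is at most the larger of the two. For $N\ge5$ and $1<\lambda\le2$,
\[
\frac1{t_N}=\lambda+\frac{\lambda-1}{N-1}\le\lambda+\frac14<\lambda+\frac2{e^2-1}\le\lambda+\frac{\lambda}{e^\lambda-1}=h(\lambda).
\]
By induction, $r_N\le\max\{r_4,h\}$ for all $N\ge4$.
\end{proof}

\subsection{Intervals on Which the Threshold Is Constant}
When $w>1$ several thresholds lie below $w$, and we replace the uniform distribution by one whose density has two steps.

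\begin{proof}[Proof of Theorem~\ref{thm:value}(c)]
Let $r=1+1/q$. By Lemma~\ref{lem:lower} and the monotonicity of $\rho$, it suffices to prove $\rho(\lambda)\le r$ when $w=\frac{q(q+1)}{q+2}$. Then $w=q-1+\beta=q-\theta$, where $\beta=\frac2{q+2}$ and $\theta=\frac q{q+2}$. Put $v_1=\frac1{q+1}$ and $v_2=\frac{q+2}{2q+2}$. Give $v$ density $rw$ on $[0,v_1]$ and density $r\beta$ on $(v_1,v_2]$. The two pieces have masses $\frac{q+1}{q+2}$ and $\frac1{q+2}$, and the density is nonincreasing. Again we use Lemma~\ref{lem:check}.

The distribution function $F$ of $v$ is concave, so it lies below the lines $rwv$ and $\frac{q-1}q+r\beta v$ that extend its two pieces. Taking convex combinations gives $F(v)\le\frac iq+r(w-i)v$ for $0\le i\le q-1$. If $x\le w$ and $i=\lfloor x\rfloor$, then no threshold after $\tau_i$ is below $x$. Hence
\[
\Phi(x)\le i+F\Bigl(\frac{x-i}{w-i}\Bigr)\le i+\frac iq+r(x-i)=rx.
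\]

Next let $m=q+\ell$ with $\ell\in\Z_+$, and put $\sigma=s-1=v/(1-v)$. At $v_1$ and $v_2$, the values of $\sigma$ are $1/q$ and $1/\theta$. Since $R_s(m)=m+\lceil(\ell+\theta)\sigma\rceil$ and $rm=m+1+\ell/q$, we must show
\begin{equation}\label{eq:tail}
\sum_{i\ge1}\Pr[(\ell+\theta)\sigma>i]\le\ell/q.
\end{equation}
For $\ell=0$ the sum is zero. In general, $\sigma$ has a nonincreasing density and so a convex tail function. Thus the $i$th term is at most $\int_{i-1/2}^{i+1/2}\Pr[(\ell+\theta)\sigma>z]\,dz$, and the sum is at most $\psi(\ell)=\E[((\ell+\theta)\sigma-\frac12)_+]$. As $\psi(\ell+1)-\psi(\ell)\le\E[\sigma]$, it is enough to prove $\E[\sigma]\le1/q$ and $\psi(1)\le1/q$.

For the first, we use $\ln(1+\frac1q)\le\frac12(\frac1q+\frac1{q+1})$ to get
\[
\E[s]=r\Bigl(w\ln\bigl(1+\tfrac1q\bigr)+\beta\ln2\Bigr)\le r\,\frac{q+\frac12+2\ln2}{q+2}<r.
\]
For the second, $((1+\theta)\sigma-\frac12)_+$ is a convex function of $v$. Its values at $0,v_1,v_2$ are $0$, $b$ and $\frac32+\frac2q$, where
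\[
b=\frac{(4+2q-q^2)_+}{2q(q+2)}\le\frac{q+4}{2q(q+2)}.
\]
Its mean on each piece is at most the average of its two endpoint values. Hence $\psi(1)\le\frac b2+\frac{3q+4}{4q(q+2)}\le\frac1q$, which proves \eqref{eq:tail}.
\end{proof}

\section{Hardness of $\lambda$-Bounded CIPs}\label{sec:hard}
We now turn any integrality gap into \NP-hardness, without changing the row sums. For a hypergraph $H=(V,E)$ with nonnegative rational vertex weights $\mu$ summing to $1$, let $\vc(H)$ be the least weight of a vertex cover. We use the following theorem of Dinur, Guruswami, Khot and Regev.

\begin{fact}[{\cite[\S4]{DGKR}}]\label{fact:dgkr}
For every $K\ge3$ and $\delta>0$, it is \NP-hard to distinguish weighted $K$-uniform hypergraphs with $\vc(H)\le\frac1{K-1}+\delta$ from those with $\vc(H)\ge1-\delta$.
\end{fact}

First, a routine cloning argument lets us break coefficients into equal parts.

\begin{lem}\label{lem:split}
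Let $\IP$ be a CIP, let $\delta>0$, and assign a positive integer $p_{ij}$ to each nonzero $A_{ij}$. There is a CIP $\IP'$ with $\LP(\IP')\le\LP(\IP)$ and $\OPT(\IP')\ge(1-\delta)\OPT(\IP)$, each of whose rows arises from some row $i$ of $\IP$ by replacing every nonzero $A_{ij}$ with $p_{ij}$ entries equal to $A_{ij}/p_{ij}$.
\end{lem}
\begin{proof}
Let $p=\max p_{ij}$ and take an integer $L\ge\max\{p,p/\delta\}$. Replace variable $j$ by $L$ clones of cost $c_j/L$. In row $i$, replace each variable $j$ by the average of $p_{ij}$ distinct clones, and do so in all possible ways. Copying a fractional solution to the clones shows $\LP(\IP')\le\LP(\IP)$.

Given an integral solution of $\IP'$, let $z_j$ be the $p$th smallest value among the clones of $j$. The rows that use the smallest clones show that $z$ is feasible for $\IP$. At least $L-p$ clones of $j$ have value at least $z_j$, so the given solution costs at least $(1-\delta)\,c\cdot z$.
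\end{proof}

Let $\IP$ be a CIP with $n$ variables and let $H$ be $K$-uniform, with at least one edge. The \emph{product} $\IP\otimes H$ has a variable $y_{j,u}$ of cost $c_j\mu(u)$ for each $j$ and each $u\in V$. For each row $i$ of $\IP$ and each tuple $(e_1,\dots,e_n)\in E^n$, it has the constraint
\[
\sum_{j=1}^nA_{ij}\cdot\frac1K\sum_{u\in e_j}y_{j,u}\ge1.
\]
Its row sums are those of $\IP$. The idea is that averaging over an edge lets integers on a small vertex cover imitate a fractional value.

\begin{lem}\label{lem:product}
$\vc(H)\cdot\OPT(\IP)\le\OPT(\IP\otimes H)\le\vc(H)\cdot\bigl(K\cdot\LP(\IP)+c\cdot\vo\bigr)$.
\end{lem}
\begin{proof}
For the upper bound, let $x$ be an LP optimum of $\IP$. Set $y_{j,u}=\lceil Kx_j\rceil$ for $u$ in a lightest vertex cover, and $y_{j,u}=0$ elsewhere. The average of $y_{j,\cdot}$ over any edge is at least $x_j$, so $y$ is feasible, and its cost is within the stated bound.

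For the lower bound, let $y$ be feasible and integral. Put $z_j=\lceil\min_{e\in E}\frac1K\sum_{u\in e}y_{j,u}\rceil$. The constraints for the tuple of minimizing edges show that $z$ is feasible for $\IP$. Every edge contains a vertex whose value is at least the edge's average, and hence, being an integer, at least $z_j$. So $\{u:y_{j,u}\ge z_j\}$ is a vertex cover for each $j$, and $y$ costs at least $\vc(H)\,c\cdot z$.
\end{proof}

\begin{proof}[Proof of the hardness in Theorem~\ref{thm:main}]
Fix a $\lambda$-bounded CIP $\IP$ with $\OPT(\IP)/\LP(\IP)>\rho(\lambda)-\epsilon$. Let $D$ be a common denominator of its entries. By Lemma~\ref{lem:split} with $p_{ij}=DA_{ij}$, we may assume that all its nonzeroes equal $1/D$.

Since $\IP$ is fixed, $\IP\otimes H$ can be built from $H$ in polynomial time. It is $\lambda$-bounded, and all its nonzeroes equal $1/W$ for $W=DK$. By Lemma~\ref{lem:product}, its optima in the two cases of Fact~\ref{fact:dgkr} differ by a factor of at least
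\[
\frac{(1-\delta)\,\OPT(\IP)}{\bigl(\frac1{K-1}+\delta\bigr)\bigl(K\cdot\LP(\IP)+c\cdot\vo\bigr)}.
\]
With $\delta=K^{-2}$ and $K$ a large enough constant, this exceeds $\rho(\lambda)-\epsilon$.
\end{proof}

We remark that multiplicity constraints must be excluded from Theorem~\ref{thm:main}. With one variable $z\le M$ of cost zero, vertex cover in any $K$-uniform hypergraph can be written as $z+\sum_{u\in e}y_u\ge M+1$. These rows have sum $\frac{K+1}{M+1}$ after scaling. So with multiplicity constraints, every constant ratio is \NP-hard for every $\lambda>0$.

\section{Row-Sparse CIPs of Given Width}\label{sec:sparse}
Let $1\le W<k$, and put $\lambda=k/W$ and $w=W/k<1$. The rounding $R_s$ allows for the loss of $t$ on every variable in a row. But if one variable is scaled up without any loss, at most $k-1$ others remain, so large variables can use a smaller slope. For $t\in[0,w)$, define
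\[
s=\frac1{1-kt/W},\qquad s'=\frac1{1-(k-1)t/W},\qquad g_t(x)=\min\{s(x-t),\,s'x\},\qquad Q_t(x)=\lceil g_t(x)\rceil_+.
\]
Note that $s'\le s$ and $s(x-t)=w+s(x-w)$.

\begin{prop}\label{prop:qfeas}
Suppose $\alpha\ge0$ has at most $k$ nonzeroes, each at most $1/W$. If $x\ge0$ and $\alpha\cdot x\ge1$, then $\alpha\cdot Q_t(x)\ge1$.
\end{prop}
\begin{proof}
If $g_t(x_j)=s(x_j-t)$ throughout the support of $\alpha$, apply Proposition~\ref{prop:feas}. Otherwise some $j$ in the support has $Q_t(x_j)\ge s'x_j$. Each of the at most $k-1$ other indices $\ell$ in the support has $Q_t(x_\ell)\ge s'(x_\ell-t)$. So $\alpha\cdot Q_t(x)\ge s'(1-(k-1)t/W)=1$.
\end{proof}

\begin{prop}\label{prop:qcost}
Suppose $W=1$ or $k/W\ge L_k+1$. If $t$ is uniform on $[0,w)$, then $\E[Q_t(x)]\le\frac kWx$ for all $x\ge0$.
\end{prop}
\begin{proof}
For $x\le w$, the value $Q_t(x)$ is $1$ if $t<x$ and $0$ otherwise, so equality holds.

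Now let $x\ge w$. The variable $u=1/s$ is uniform on $(0,1]$, and $s'=k/(1+(k-1)u)$. We have $\E[Q_t(x)]=1+\sum_{i\ge1}\Pr[g_t(x)>i]$, where
\[
\Pr[g_t(x)>i]=\Pr\Bigl[u<\min\Bigl\{\frac{x-w}{i-w},\ \frac{kx/i-1}{k-1}\Bigr\}\Bigr].
\]
The two affine functions of $x$ both equal $1$ at $x=i$, so their minimum is affine for $x\le i$. The probability is thus convex for $x\le i$ and equals $1$ for $x\ge i$. As in Lemma~\ref{lem:check}, it remains to check positive integers $m$.

If $W=1$, then $Q_t(m)\le\lceil s'm\rceil\le km$ because $s'\le k$. Otherwise we use $\E[s']=L_k$ to get $\E[Q_t(m)]\le L_km+1\le\frac kWm$.
\end{proof}

For hardness we use the following theorem of Bansal and Khot.

\begin{fact}[\cite{BK}]\label{fact:bk}
Under the unique games conjecture, for all $k\ge2$ and $\delta>0$ it is \NP-hard to distinguish the following cases for a $k$-uniform hypergraph $(V,E)$. (i) There is a partition $V_0,V_1,\dots,V_k$ of $V$ with $|V_0|\le\delta|V|$, such that every edge missing $V_0$ meets each of $V_1,\dots,V_k$. (ii) Every vertex cover has size at least $(1-\delta)|V|$.
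\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) Let $x$ be an LP optimum. By Propositions~\ref{prop:qfeas} and~\ref{prop:qcost}, every $Q_t(x)$ is feasible, and one of them costs at most $\frac kW\,c\cdot x$. If $x_j\ge w$, then $Q_t(x_j)$ is nondecreasing in $t$. If $x_j<w$, it depends only on whether $t<x_j$. So the algorithm need only try $t=0$ and the values $t=x_j<w$.

The CIP $\{\min x:\frac kWx\ge1\}$ has gap $k/W$. Splitting its entry into $k$ parts by Lemma~\ref{lem:split} shows that the gap bound is tight.

For hardness, minimize $\sum_uy_u$ subject to $\sum_{u\in e}y_u\ge W$ for all edges $e$. In case (i) of Fact~\ref{fact:bk}, put $y=W$ on $V_0$, put $y=1$ on the $W$ smallest of the other classes, and put $y=0$ elsewhere. This is feasible and costs at most $(W/k+\delta W)|V|$. In case (ii) every solution costs at least $(1-\delta)|V|$, since its support is a vertex cover.

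(b) Take the instances \eqref{eq:gap} with $\lambda'=(k-1)/W$ in place of $\lambda$, and with $X\ge W$. Use Lemma~\ref{lem:split} to split the coefficient $\lambda'$ of each $y_i$ into $k-1$ parts. The resulting programs are $k$-RS of width at least $W$, so the gap of this class is at least $h(\lambda')$. If $k/W<L_k$, then $\lambda'<\ln k$, and hence $h(\lambda')>\lambda'/(1-1/k)=k/W$.
\end{proof}

\subsection{Multiplicity Constraints}
Now add constraints $x\le d$, with entries of $d$ in $\Z_+\cup\{\infty\}$. For a row $i$ and a subset $F$ of its support, let $b_{i,F}=1-\sum_{j\in F}A_{ij}d_j$. The \emph{knapsack-cover LP}~\cite{CFLP,PC} minimizes $c\cdot x$ subject to $0\le x\le d$ and
\begin{equation}\label{eq:kc}
\sum_{j\notin F}\min\{A_{ij},b_{i,F}\}\,x_j\ge b_{i,F}\qquad\text{whenever }b_{i,F}>0.
\end{equation}
Since $Q_t$ does not depend on the row, it preserves all of these inequalities at once.

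\begin{proof}[Proof of Theorem~\ref{thm:kc}]
Let $x$ be an optimum of the knapsack-cover LP, and take $W=1$. By Proposition~\ref{prop:qcost}, some $t$ has $c\cdot Q_t(x)\le k\,c\cdot x$. We show that $\widehat x=\min\{d,Q_t(x)\}$ is feasible.

Fix a row $i$, and let $F$ consist of the $j$ in its support with $Q_t(x_j)\ge d_j$. If $b_{i,F}\le0$, then the variables in $F$ already cover the row. Otherwise, dividing \eqref{eq:kc} by $b_{i,F}$ gives a constraint with at most $k$ nonzeroes, each at most $1$. By Proposition~\ref{prop:qfeas}, $Q_t(x)$ satisfies it. On the support of this constraint $\widehat x$ agrees with $Q_t(x)$, so $\sum_{j\notin F}A_{ij}\widehat x_j\ge b_{i,F}$. The variables in $F$ contribute the remaining $1-b_{i,F}$.

For the lower bound, let all $d_j=\infty$ and all $A_{ij}\le1$. The knapsack-cover LP is then the naive LP, whose gap is $k$ by Theorem~\ref{thm:sparse}(a).
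\end{proof}

\section{$\lambda$-Bounded Packing Integer Programs}\label{sec:pack}
\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Let $q=\lfloor1/\lambda\rfloor$. If $q\ge1$ and $x$ is an LP optimum, then $\lfloor x\rfloor$ and $q\vo$ are both feasible. Since $c\cdot x\le c\cdot\lfloor x\rfloor+\frac1q\,c\cdot q\vo$, the better of the two is a $(1+1/q)$-approximation.

For hardness we allow $q=0$. Take $K\ge3$ with $q+1-1/K\ge1/\lambda$. Given a weighted $K$-uniform hypergraph $H$, maximize $\sum_u\mu(u)y_u$ subject to $\sum_{u\in e}y_u\le K(q+1)-1$, where $e$ ranges over all edges and all singletons. After scaling, this PIP is $\lambda$-bounded.

Putting $q$ on a lightest vertex cover and $q+1$ elsewhere shows $\OPT\ge q+1-\vc(H)$. In any feasible solution the set $\{u:y_u\ge q+1\}$ contains no edge, so $\OPT\le q+K(q+1)(1-\vc(H))$. Apply Fact~\ref{fact:dgkr} with $\delta=K^{-2}$. As $K$ grows, the two cases give $\OPT\ge q+1-o(1)$ and $\OPT\le q+o(1)$. This proves both hardness claims.
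\end{proof}

\section{Open Problems}
We have no formula for $\rho(\lambda)$ when $q-1<1/\lambda<q-1+\frac2{q+2}$ for an integer $q\ge2$. The algorithm of Theorem~\ref{thm:main} is optimal there too, so what is missing is the best distribution of slopes.

For $k$-RS CIPs of integer width $W\ge2$ with $k/W<L_k+1$, our results place the gap of the naive LP between $\max\{k/W,\,h((k-1)/W)\}$ and $\rho(k/W)$. It would be good to know its exact value, and whether a stronger relaxation can beat it for fixed $k$. The product of Section~\ref{sec:hard} does not decide this, because it increases the number of nonzeroes in each row.

\end{document}
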